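\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{clai}[theo]{Claim}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\title{An Elementary Proof of the Sharp Threshold and the Distance Gap\\ for Pairs of SAT Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula on $N$ variables is $x$-satisfiable if two of its solutions lie at Hamming distance about $Nx$. Daud\'e, M\'ezard, Mora and Zecchina proved that this property has a sharp, possibly $N$-dependent, threshold in random $K$-SAT for every $K\geq3$. They also proved that for large $K$ the threshold is about $2^K\ln2$ at $x=0$ and $x=\frac12$, and at most about half as large at some point in between. We give short, self-contained proofs of both results. Sharpness is obtained by conditioning on a subcritical part of the formula, and needs neither the Friedgut--Bourgain criterion nor hypergraph supersaturation. Pairs at distance $\lfloor N/2\rfloor$ are obtained from a second moment for single assignments, which reduces to an inequality in one variable. The bounds are explicit enough to prove, for every $K\geq 8$, that a gap in the distances occurs in some interval of densities.
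\end{abstract}

\section{Introduction and outline}

An assignment of $N$ Boolean variables is a vector $\sigma\in\{-1,1\}^N$. A literal is a variable or its negation, a $K$-clause is a disjunction of $K$ literals, and a formula is a conjunction of clauses. An assignment that makes every clause true is a SAT-assignment. The random formula $F_K(N,N\alpha)$ consists of $M=\lfloor N\alpha\rfloor$ independent clauses, each uniform among the $2^K\binom NK$ clauses on $K$ distinct variables. We write `w.h.p.' for `with probability tending to $1$ as $N\to\infty$', with $K$ fixed.

Friedgut \cite{Friedgut} showed that satisfiability has a sharp threshold in $\alpha$, and Achlioptas and Peres \cite{AP} located it at $2^K\ln2-O(K)$. Its convergence as $N\to\infty$ was recently proved for all $K\geq3$ by Carenini \cite{Carenini2}, and by another route in \cite{OpenAI}; see the exposition \cite{Gamarnik}. Statistical physics predicts that, somewhat below the threshold, the SAT-assignments split into distant clusters. To test this prediction, M\'ezard, Mora and Zecchina \cite{MMZ} asked which Hamming distances $d_{\sigma\tau}$ occur between SAT-assignments. Fix any resolution $\epsilon(N)\geq1$ with $\epsilon(N)=o(N)$.

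\begin{defi}
Let $x\in[0,1]$. A formula is \emph{$x$-satisfiable} if it has SAT-assignments $\sigma,\tau$ with $|d_{\sigma\tau}-Nx|\leq\epsilon(N)$.
\end{defi}

Our purpose is to give simpler proofs of the two main theorems of Daud\'e, M\'ezard, Mora and Zecchina \cite[Theorems 1.6 and 1.7]{DMMZ}.

\begin{theo}\label{sharp}
Let $K\geq3$ and $x\in[0,1]$. There is a sequence $\alpha_N(K,x)$ such that, for every $\varepsilon>0$,
\[
\lim_{N\to\infty}\PP\bigl(F_K(N,N\alpha)\text{ is $x$-satisfiable}\bigr)=
\begin{cases}1&\text{if }\alpha=(1-\varepsilon)\alpha_N(K,x),\\ 0&\text{if }\alpha=(1+\varepsilon)\alpha_N(K,x).\end{cases}
\]
\end{theo}

\begin{theo}\label{gap}
There are explicit positive functions $\alpha_{LB}$ and $\alpha_{UB}$ of $K\geq3$ and $x\in[0,1]$ such that $F_K(N,N\alpha)$ is w.h.p.\ $x$-satisfiable if $\alpha<\alpha_{LB}(K,x)$, and w.h.p.\ not $x$-satisfiable if $\alpha>\alpha_{UB}(K,x)$. For every $\varepsilon>0$ and all $K\geq K_0(\varepsilon)$ they satisfy
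\begin{align}
\alpha_{UB}(K,x)&\leq(1+\varepsilon)\,2^{K-1}\ln2\quad\text{for some }x\in(0,\tfrac12),\label{i1}\\
\alpha_{LB}(K,0)&\geq(1-\varepsilon)\,2^K\ln2,\label{i2}\\
\alpha_{LB}(K,\tfrac12)&\geq(1-\varepsilon)\,2^K\ln2.\label{i3}
\end{align}
\end{theo}

For large $K$ there is thus a range of densities in which both small distances and distances near $N/2$ occur, while some intermediate ones do not. Our $\alpha_{UB}$ is that of \cite{DMMZ}. Our $\alpha_{LB}$ is a different and simpler function than theirs.

In \cite{DMMZ}, Theorem \ref{sharp} is derived from a strengthened Friedgut--Bourgain criterion, two lemmas of Creignou and Daud\'e, and an ordered version of the Erd\H os--Simonovits supersaturation theorem. We know of no other proof for $0<x<1$. The recent works \cite{Carenini1,Carenini2,OpenAI,Zakharov} give stronger results, but for satisfiability and Not-All-Equal satisfiability, that is, for the distances $0$ and $N$. Our proof reveals a small fraction of the clauses. These form small components, and by symmetry no single one of them has much effect on the conditional probability of $x$-satisfiability. Parseval's identity turns this into a sharp threshold.

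As for Theorem \ref{gap}, the paper \cite{DMMZ} quotes \eqref{i2} from \cite{AP}. It obtains \eqref{i3} from the second moment of a weighted number of pairs, which involves four assignments and an optimization in five dimensions. We deduce both bounds from one second moment for single assignments, and then use the variables absent from the formula to adjust the distance exactly. The closest precedent is the work of Achlioptas and Ricci-Tersenghi \cite{ART}, who combine the second moment of \cite{AP} with a count of close pairs to show that there are many clusters.

Sections \ref{first} and \ref{second} contain the upper and lower bounds, and Section \ref{largek} evaluates them to prove Theorem \ref{gap}. Section \ref{proofsharp}, which does not depend on Sections \ref{first}--\ref{largek}, proves Theorem \ref{sharp}. We use only Hall's marriage theorem and textbook facts of probability.

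\medskip\noindent\textbf{Convention.}
From now on the $K$ literals of a clause are drawn independently and uniformly among all $2N$ literals. For bounded $\alpha$, the probability that no clause repeats a variable is at least $(1-K^2/N)^M$, which stays away from $0$. Conditioning on this event gives the original model. Hence every statement that we prove w.h.p.\ also holds w.h.p.\ in that model.

\section{Upper bound: the first moment of pairs}\label{first}

We recall the computation of \cite{MMZ,DMMZ}. Let $H_2(x)=-x\ln x-(1-x)\ln(1-x)$.

\begin{theo}\label{ub}
W.h.p.\ $F_K(N,N\alpha)$ is not $x$-satisfiable if
\[
\alpha>\alpha_{UB}(K,x):=\frac{\ln2+H_2(x)}{-\ln\bigl(1-2^{1-K}+2^{-K}(1-x)^K\bigr)}.
\]
\end{theo}

\begin{proof}
Two assignments at distance $Ny$ each violate a random clause with probability $2^{-K}$, and both violate it with probability $2^{-K}(1-y)^K$. The expected number of pairs of SAT-assignments at this distance is therefore at most
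\[
e^{N(\ln2+H_2(y))}\bigl(1-2^{1-K}+2^{-K}(1-y)^K\bigr)^M .
\]
This is exponentially small, uniformly for $|y-x|\leq\epsilon(N)/N$. Sum over the at most $N+1$ admissible distances and apply Markov's inequality.
\end{proof}

Since $-\ln(1-z)\geq z$, we have
\begin{equation}\label{ub2}
\alpha_{UB}(K,x)\leq2^K\,\frac{\ln2+H_2(x)}{2-(1-x)^K}.
\end{equation}

\section{Lower bound: the second moment of single assignments}\label{second}

The overlap of two assignments is $\rho=1-2d_{\sigma\tau}/N$. Put
\[
D=2^K-K-1,\qquad g(\rho)=\frac1D\sum_{j=2}^K\binom Kj\rho^j,\qquad I(\rho)=\ln2-H_2\Bigl(\frac{1-\rho}2\Bigr).
\]
The function $I$ is even, increases on $[0,1]$, and satisfies $I(\rho)\geq\rho^2/2$. Also $g(\rho)\leq\rho^2$ on $[0,1]$, so the following number is positive:
\[
\alpha_*(K)=D\inf_{0<\rho\leq1}\frac{I(\rho)}{g(\rho)}.
\]

\begin{theo}\label{lb}
Let $K\geq3$ and $0<\alpha<\alpha_*(K)$. There is $\gamma>0$ such that $F_K(N,N\alpha)$ is w.h.p.\ $x$-satisfiable for every $x\in[0,\gamma]\cup[\frac12-\gamma,\frac12+\gamma]$.
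\end{theo}

As in \cite{AP}, we weight the SAT-assignments. Given $\sigma$ and a clause $c$, let $u_i=1$ if the $i$th literal of $c$ is false under $\sigma$, and $u_i=-1$ otherwise. Define
\[
w(\sigma,c)=1-\frac1D\sum_{\substack{S\subseteq\{1,\dots,K\}\\ |S|\geq2}}\ \prod_{i\in S}u_i,
\qquad W(\sigma)=\prod_c w(\sigma,c),
\]
where the last product runs over the $M$ clauses. The subtracted term is an average of $D$ signs, all equal to $1$ when $\sigma$ violates $c$. So $W\geq0$, and $W(\sigma)>0$ only for SAT-assignments. This weight is the $K$-SAT case of the Fourier-optimal weight of Wei and Ermon \cite{WE}, who used it to reach the density $2^{k-1}-O(k)$ for clauses of size $k$.

Fix $\alpha<\alpha_*(K)$ and $\gamma=e^{-K\alpha}/5$. Call a pair $(\sigma,\tau)$ \emph{atypical} if $|d_{\sigma\tau}-N/2|>\gamma N$, and set
\[
Z=2^{-N}\sum_\sigma W(\sigma),\qquad Y=4^{-N}\sum_{(\sigma,\tau)\text{ atypical}}W(\sigma)W(\tau).
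\]

\begin{clai}\label{moments}
As $N\to\infty$, we have $\E Z=1$, $\E Z^2=O(1)$ and $\E Y=o(1)$.
\end{clai}

\begin{proof}
Let $\sigma,\tau$ have overlap $\rho$, and let $u_i,v_i$ be their signs on a random clause. The pairs $(u_i,v_i)$ are independent, with $\E u_i=\E v_i=0$ and $\E u_iv_i=\rho$. Hence $\E w(\sigma,c)=1$ and $\E[w(\sigma,c)w(\tau,c)]=1+g(\rho)/D$. It follows that $\E Z=1$ and, with $\theta=\alpha/\alpha_*(K)<1$,
\[
\E[W(\sigma)W(\tau)]=\bigl(1+g(\rho)/D\bigr)^M\leq e^{N\alpha g(|\rho|)/D}\leq e^{\theta NI(\rho)}.
\]
Let $R$ be the value of $NI(\rho)$ for a uniformly random pair. Chernoff's bound says that $\PP(R\geq t)\leq2e^{-t}$. Thus $\E e^{\theta'R}=O(1)$ for any fixed $\theta'\in(\theta,1)$, and $\E Z^2\leq\E e^{\theta R}=O(1)$. Atypical pairs have $R\geq2\gamma^2N$, so $\E Y\leq e^{-2(\theta'-\theta)\gamma^2N}\,\E e^{\theta'R}=o(1)$.
\end{proof}

\begin{lema}\label{positive}
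With probability bounded away from $0$ as $N\to\infty$, the formula has two SAT-assignments at distance $\lfloor Nx\rfloor$ for every $x\in[0,\gamma]\cup[\frac12-\gamma,\frac12+\gamma]$.
\end{lema}

\begin{proof}
Let $U$ be the set of variables that occur in no clause. Its expected size is $N(1-1/N)^{KM}\sim5\gamma N$, and changing one clause changes $|U|$ by at most $K$. By the bounded differences inequality, $|U|\geq4\gamma N$ w.h.p. By Claim \ref{moments}, $Y<\frac18$ w.h.p., and the Paley--Zygmund inequality gives $\PP(Z>\frac12)\geq1/(4\E Z^2)$. So with probability bounded away from $0$,
\[
|U|\geq4\gamma N\qquad\text{and}\qquad Z^2>2Y .
\]

Take such a formula. Let $\tau'$ denote $\tau$ with all variables of $U$ flipped, so that $W(\tau')=W(\tau)$. Give each pair $(\sigma,\tau)$ the mass $4^{-N}W(\sigma)W(\tau)$. The total mass is $Z^2$. The atypical pairs have mass $Y$, and so do the pairs for which $(\sigma,\tau')$ is atypical. Hence there are SAT-assignments $\sigma,\tau$ such that both $d_{\sigma\tau}$ and $d_{\sigma\tau'}$ are within $\gamma N$ of $N/2$.

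Let $d_0$ be the number of variables outside $U$ on which $\sigma$ and $\tau$ differ. Changing $\tau$ on $U$ realizes every integer distance in $[d_0,d_0+|U|]$. This interval has midpoint $(d_{\sigma\tau}+d_{\sigma\tau'})/2$ and half-length at least $2\gamma N$, so it contains $[N/2-\gamma N,N/2+\gamma N]$. The distances $0,\dots,|U|$ are realized by $\sigma$ and its own modifications on $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lb}]
Apply Lemma \ref{positive} at a density $\alpha'\in(\alpha,\alpha_*(K))$, with $\gamma=e^{-K\alpha'}/5$. Deleting clauses preserves $x$-satisfiability. For the stated values of $x$, Theorem \ref{sharp} therefore forces $\liminf_N\alpha_N(K,x)\geq\alpha'$, and then gives $x$-satisfiability w.h.p.\ at density $\alpha$.
\end{proof}

\section{Large $K$ estimates}\label{largek}

\subsection{Asymptotics of $\alpha_*(K)$}

\begin{lema}\label{asym}
$\liminf_{K\to\infty}2^{-K}\alpha_*(K)\geq\ln2$.
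\end{lema}

\begin{proof}
Fix $r\in(0,1)$. On $(0,1]$ the function $g(\rho)/\rho^2$ is nondecreasing and $g\leq1$. Therefore
\begin{equation}\label{split}
\frac{I(\rho)}{g(\rho)}\geq\frac{r^2}{2g(r)}\quad\text{for }\rho\leq r,
\qquad\qquad
\frac{I(\rho)}{g(\rho)}\geq I(r)\quad\text{for }\rho\geq r.
\end{equation}
As $K\to\infty$ we have $D\sim2^K$ and $g(r)\leq(1+r)^K/D\to0$. So the lower limit is at least $I(r)$. Let $r\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{gap}}

Take $\alpha_{UB}$ from Theorem \ref{ub}. At $x=K^{-1/2}$ both $H_2(x)$ and $(1-x)^K$ tend to $0$, so \eqref{ub2} gives \eqref{i1}. For $x\in\{0,\frac12\}$ take $\alpha_{LB}(K,x)=\alpha_*(K)$, as Theorem \ref{lb} allows. Lemma \ref{asym} then gives \eqref{i2} and \eqref{i3}. For the other values of $x$ take the constant $\eta$ of \eqref{eta} below; it is a valid lower bound because the proof of Theorem \ref{sharp} gives $\alpha_N(K,x)\geq2\eta$. \qed

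\subsection{A gap for every $K\geq8$}

The next statement is not needed for the main theorems. In \cite{DMMZ}, a gap for values of $K$ starting at $8$ was found by numerical optimization.

\begin{coro}
Let $K\geq8$ and $0.6462\leq2^{-K}\alpha\leq0.6464$. W.h.p.\ $F_K(N,N\alpha)$ is $0$-satisfiable and $\frac12$-satisfiable, but not $\frac18$-satisfiable.
\end{coro}

\begin{proof}
By \eqref{ub2}, $2^{-K}\alpha_{UB}(K,\frac18)\leq1.07/1.656<0.6462$.

Let $\rho\in(0,1]$ and $y=(1-\rho)/2$. The average of $\rho^{|S|}$ over all $S\subseteq\{1,\dots,K\}$ is $(1-y)^K$, and $g(\rho)$ is the average with the largest terms omitted. So $g(\rho)\leq(1-y)^8$. For $\rho\leq0.8$, \eqref{split} gives $I/g\geq0.32/0.9^8>0.67$. For $\rho\geq0.8$ we have $y\leq0.1$, so $(1-y)^8\leq1-5.69y$ by convexity. The inequality $H_2(y)\leq ty+\ln(1+e^{-t})$ with $t=3.8$ then gives
\[
0.67\,g(\rho)+H_2(y)\leq0.67+e^{-3.8}<\ln2,
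\]
and again $I/g>0.67$. Thus $2^{-K}\alpha_*(K)\geq0.67\cdot247/256>0.6464$. Apply Theorems \ref{ub} and \ref{lb}.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{proofsharp}

Let $J$ be any nonempty subset of $\{0,\dots,N\}$. Call a formula \emph{$J$-satisfiable} if it has SAT-assignments $\sigma,\tau$ with $d_{\sigma\tau}\in J$. This includes $x$-satisfiability. Throughout the section $K\geq3$ is fixed, $N$ is large, implied constants depend only on $K$, and
\begin{equation}\label{eta}
\eta=\frac1{4Ke^{K+1}}.
\end{equation}

\subsection{Passing to a product measure}

Draw a Poisson number of independent random clauses, with mean $N\alpha$, and let $G_\alpha$ be the set of clauses obtained. Each of the $(2N)^K$ ordered clauses belongs to $G_\alpha$ independently, with probability
\[
p_\alpha=1-e^{-\mu\alpha},\qquad\text{where }\mu=N/(2N)^K.
\]
The union of independent copies of $G_\alpha$ and $G_\beta$ is distributed as $G_{\alpha+\beta}$. Let $P(\alpha)$ be the probability that $G_\alpha$ is $J$-satisfiable. It is smooth and nonincreasing in $\alpha$.

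\begin{theo}\label{poisson}
Uniformly in $J$, we have $P(2\eta)=1-o(1)$, $P(2^K)=o(1)$ and
\begin{equation}\label{integral}
\int_{2\eta}^{2^K}P(\alpha)\bigl(1-P(\alpha)\bigr)\,\mathrm d\alpha=O\Bigl(\frac1{\ln N}\Bigr).
\end{equation}
\end{theo}

Let us first deduce Theorem \ref{sharp}. We may assume $\varepsilon<1$. Choose $\alpha_N\in(2\eta,2^K)$ with $P(\alpha_N)=\frac12$, and put $t=\varepsilon\eta$. Either $\alpha_N+t>2^K$, or the integral in \eqref{integral} is at least $tP(\alpha_N+t)/2$. In both cases $P(\alpha_N+t)=o(1)$. In the same way $P(\alpha_N-t)=1-o(1)$. Since $\varepsilon\alpha_N\geq2t$, w.h.p.\ the number of draws is less than $\lfloor(1+\varepsilon)\alpha_NN\rfloor$ for $G_{\alpha_N+t}$, and more than $(1-\varepsilon)\alpha_NN$ for $G_{\alpha_N-t}$. Theorem \ref{sharp} follows by monotonicity.

\subsection{A general tool}

For a real function $f$ on sets of clauses, put $\partial_cf(F)=f(F\setminus\{c\})-f(F\cup\{c\})$ and
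\[
\cE_\alpha(f)=\E\sum_{c\in G_\alpha}\bigl(\partial_cf(G_\alpha)\bigr)^2=p_\alpha\sum_c\E\bigl(\partial_cf(G_\alpha)\bigr)^2 .
\]
The two expressions agree because $\partial_cf(F)$ does not depend on whether $c\in F$.

Let $2\eta\leq\alpha\leq2^K$. Realize $G_\alpha$ as $F=G\cup H$, where $G$ and $H$ are independent copies of $G_\eta$ and $G_{\alpha-\eta}$. Define
\[
h(G)=\E[f(G\cup H)\mid G].
\]
The next lemma uses the known relation between the Fourier coefficients of a function at two densities \cite{ABGM,Ahlberg}.

\begin{lema}\label{fourier}
Let $A=2^{K+1}/\eta$. For every $L>0$,
\[
\Var f(F)\leq\frac{\cE_\alpha(f)}L+A^L\,\cE_\eta(h).
\]
\end{lema}

\begin{proof}
For a set $S$ of clauses let $\chi^\alpha_S(F)=\prod_{c\in S}(\mathbf 1_{c\in F}-p_\alpha)/\sqrt{p_\alpha(1-p_\alpha)}$. These functions form an orthonormal basis for the law of $F$. Write $f=\sum_S\hat f_S\chi^\alpha_S$. Parseval's identity gives
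\begin{equation}\label{parseval}
\Var f(F)=\sum_{S\neq\emptyset}\hat f_S^2,\qquad
\sum_S|S|\hat f_S^2=p_\alpha(1-p_\alpha)\sum_c\E(\partial_cf)^2\leq\cE_\alpha(f).
\end{equation}
From $\E[\mathbf 1_{c\notin F}\mid G]=e^{-\mu(\alpha-\eta)}\mathbf 1_{c\notin G}$ and the independence of the clauses we get
\[
\E[\chi_S^\alpha(F)\mid G]=\kappa^{|S|/2}\chi_S^\eta(G),\qquad\text{where }\kappa=\frac{e^{\mu\eta}-1}{e^{\mu\alpha}-1}.
\]
So $h$ has coefficients $\kappa^{|S|/2}\hat f_S$, and \eqref{parseval} for $h$ at density $\eta$ gives $\sum_S|S|\kappa^{|S|}\hat f_S^2\leq\cE_\eta(h)$. Since $\mu\alpha\leq1$, we have $\kappa\geq\eta/(2\alpha)\geq1/A$. Hence every nonempty $S$ satisfies
\[
1\leq|S|/L+A^L|S|\kappa^{|S|}.
\]
Multiply by $\hat f_S^2$ and sum.
\end{proof}

\subsection{Proof of Theorem \ref{poisson} (main steps)}

From now on $f$ is the indicator of $J$-satisfiability, so $\partial_cf\in\{0,1\}$ and $0\leq\partial_ch\leq1$. Split a formula into connected components, two clauses being adjacent when they share a variable. A component with $s$ clauses is \emph{simple} if $s\leq\ln^2N$ and one can select two literals in each of its clauses so that the $2s$ selected literals are on distinct variables. We need two lemmas, which are proved in Section \ref{details}.

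\begin{lema}\label{sparse}
For $\beta\leq2\eta$, the expected number of clauses of $G_\beta$ outside simple components is $O(1/N)$.
\end{lema}

\begin{lema}\label{small}
Let $G$ be any formula with at most $N/(2K)$ clauses, and let $c$ belong to a simple component of $G$. Then
\[
\partial_ch(G)\leq\delta_N:=4(\eta N)^{-1/(2K)}\ln^2N .
\]
\end{lema}

We begin with the two endpoints. By Lemma \ref{sparse}, w.h.p.\ all components of $G_{2\eta}$ are simple. In each clause, make the first selected literal true under $\sigma$ and the second true under $\tau$. No variable is prescribed in both assignments, so we are free to make them agree or differ at each variable. Every distance then occurs, and $P(2\eta)=1-o(1)$. At the other end, a fixed assignment satisfies $G_{2^K}$ with probability $e^{-N}$, so $P(2^K)\leq(2/e)^N$.

Now let $2\eta\leq\alpha\leq2^K$. Differentiating the product measure gives Russo's formula $-P'(\alpha)=\mu(1-p_\alpha)\sum_c\E\,\partial_cf(F)$. As $p_\alpha\leq\mu\alpha\leq\frac12$, it follows that
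\begin{equation}\label{russo}
\cE_\alpha(f)=p_\alpha\sum_c\E\,\partial_cf(F)\leq2^{K+1}|P'(\alpha)|.
\end{equation}
Next, $\partial_ch(G)=\E[\mathbf 1_{c\notin H}\,\partial_cf(F)\mid G]$, and therefore
\[
\E\sum_{c\in G}\partial_ch(G)=p_\eta\sum_c\E\,\partial_ch(G)\leq p_\alpha\sum_c\E\,\partial_cf(F)=\cE_\alpha(f).
\]
In $\cE_\eta(h)=\E\sum_{c\in G}(\partial_ch)^2$, bound a term by $\delta_N\,\partial_ch$ when Lemma \ref{small} applies, and by $1$ otherwise. The clauses outside simple components contribute $O(1/N)$, by Lemma \ref{sparse}. The event $|G|>N/(2K)$ contributes an exponentially small amount, since $|G|$ is at most a Poisson variable of mean $\eta N<N/(4K)$. Thus
\begin{equation}\label{key}
\cE_\eta(h)\leq\delta_N\,\cE_\alpha(f)+O(1/N).
\end{equation}

Apply Lemma \ref{fourier} with $L=\ln N/(4K\ln A)$. Then $A^L=N^{1/(4K)}$, so $A^L\delta_N$ and $A^L/N$ are both $o(1/\ln N)$. With \eqref{russo} and \eqref{key} we obtain, uniformly in $\alpha$,
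\[
P(\alpha)\bigl(1-P(\alpha)\bigr)=\Var f(F)=O\Bigl(\frac{1+|P'(\alpha)|}{\ln N}\Bigr).
\]
Since $P$ is monotone, $\int|P'|\leq1$, and \eqref{integral} follows. \qed

\subsection{Detailed proofs}\label{details}

\subsubsection{Lemma \ref{sparse}}

\begin{proof}
This is the usual count for subcritical hypergraphs; compare \cite{KL}. For $1\leq v\leq\min(Ks,N)$, the expected number of subformulas of $G_\beta$ with $s$ clauses and exactly $v$ variables is at most
\begin{equation}\label{count}
\binom Nv\frac{\bigl((2v)^K\mu\beta\bigr)^s}{s!}
\leq e^v\Bigl(\frac{e\beta v}s\Bigr)^s\Bigl(\frac vN\Bigr)^{(K-1)s-v}
\leq2^{-s}\Bigl(\frac vN\Bigr)^{(K-1)s-v}.
\end{equation}
Here we used $\binom Nv\leq(eN/v)^v$, $s!\geq(s/e)^s$ and $Ke^{K+1}\beta\leq\frac12$.

A component can be grown from any nonempty set of its clauses by adding one clause at a time, each bringing at most $K-1$ new variables. So a component has $v\leq(K-1)s+1$. For the same reason, if $v\geq(K-1)s$, then any $s'$ of its clauses contain at least $(K-1)s'\geq2s'$ variables. In that case Hall's theorem, applied to two copies of each clause, provides the selected literals.

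A component that is not simple therefore has $s>\ln^2N$ or $v<(K-1)s$. The bound \eqref{count} is at most $2^{-s}N$ in the first case and at most $2^{-s}Ks/N$ in the second. There are at most $Ks$ values of $v$, so the expected number of clauses in such components is at most
\[
\sum_{s>\ln^2N}Ks^2\,2^{-s}N+\sum_{s\geq1}\frac{K^2s^3\,2^{-s}}N=O(1/N).\qedhere
\]
\end{proof}

\subsubsection{Lemma \ref{small}}

For a set $\cS$ of pairs $(\sigma,\tau)$, let $\cS(H)$ consist of the pairs in $\cS$ whose two members satisfy $H$. Call a literal \emph{$\sigma$-frozen for $\cS$} if $\cS(H)$ is nonempty and the literal is false under $\sigma$ for all $(\sigma,\tau)\in\cS(H)$. Define \emph{$\tau$-frozen} in the same way. A clause made of literals frozen on the same side destroys all the pairs. This observation is standard for single assignments, where it underlies the arguments of \cite{Friedgut,BGT,OpenAI}.

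\begin{clai}\label{frozen}
Let $\cS$ be any fixed set of pairs, and let $b$ be the fraction of the $2N$ literals that are $\sigma$-frozen for $\cS$. Then $\E b\leq(\eta N)^{-1/(2K)}$. The same holds for $\tau$.
\end{clai}

\begin{proof}
Write $H=\{c_1,\dots,c_Q\}$, where $c_1,c_2,\dots$ are independent random clauses and $Q$ is an independent Poisson variable of mean $(\alpha-\eta)N\geq\eta N$. Let $E_m$ be the event that $\cS(\{c_1,\dots,c_m\})$ is nonempty and $\cS(\{c_1,\dots,c_{m+1}\})$ is empty. These events are disjoint. Given $H$, all literals of $c_{Q+1}$ are $\sigma$-frozen with probability $b^K$, and then $E_Q$ occurs. Hence
\[
(\E b)^K\leq\E b^K\leq\sum_m\PP(Q=m)\,\PP(E_m)\leq\max_m\PP(Q=m)\leq(\eta N)^{-1/2}.
\]
The last step is the standard bound $\lambda^{-1/2}$ on the atoms of a Poisson law of mean $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{small}]
Let $\Gamma$ be the component of $c$. List its selected literals as $\ell_1,\dots,\ell_{2s}$, with $\ell_{2i-1}$ and $\ell_{2i}$ in the $i$th clause. Let $\cS_0$ be the set of pairs of SAT-assignments of $G\setminus\Gamma$ whose distance lies in $J$. Obtain $\cS_j$ from $\cS_{j-1}$ by requiring $\ell_j$ to be true under $\sigma$ if $j$ is odd, and under $\tau$ if $j$ is even. Both members of a pair in $\cS_{2s}$ satisfy $G$, so
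\[
\partial_ch(G)\leq h(G\setminus\Gamma)-h(G)\leq\sum_{j=1}^{2s}\PP\bigl(\cS_{j-1}(H)\neq\emptyset,\ \cS_j(H)=\emptyset\bigr).
\]
The $j$th term, say $q_j$, is the probability that $\ell_j$ is $\sigma$-frozen ($j$ odd) or $\tau$-frozen ($j$ even) for $\cS_{j-1}$.

At least $N/2$ variables do not occur in $G$. Let $\ell$ be one of the $N$ or more literals on these variables. Exchange $\ell$ with $\ell_j$, and their negations with each other. This exchange preserves Hamming distances and the law of $H$. It leaves $G\setminus\Gamma$ and $\ell_1,\dots,\ell_{j-1}$ unchanged, so it also preserves $\cS_{j-1}$. Therefore $\ell$ too is frozen, on the same side, with probability $q_j$. Summing over $\ell$ and using Claim \ref{frozen} gives
\[
Nq_j\leq2N(\eta N)^{-1/(2K)}.
\]
There are $2s\leq2\ln^2N$ terms, so $\partial_ch(G)\leq\delta_N$.
\end{proof}

\subsection{Arbitrary sets of distances}

The proof used nothing about $J$ except that it is nonempty. It thus also gives the more general theorem that closes Section 5 of \cite{DMMZ}: for $K\geq3$ and any nonempty sets $J_N\subseteq\{0,\dots,N\}$, $J_N$-satisfiability has a sharp threshold in the sense of Theorem \ref{sharp}.

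By \eqref{integral}, for fixed $\delta\in(0,\frac12)$ the function $P$ falls from $1-\delta$ to $\delta$ within an interval of densities of length $O(1/(\delta\ln N))$, uniformly in $J$. Carenini \cite{Carenini1} obtained a window of this order for $J=\{0\}$ and $J=\{N\}$. Her proof combines a replacement of local constraints by random clauses with the strengthening of Bourgain's theorem by Keevash, Lifshitz, Long and Minzer.

\section{Discussion and conclusion}

Both simplifications come from variables that occur in no clause. In Section \ref{second} they turn an approximate distance into an exact one, so that a second moment for single assignments is enough. In Section \ref{proofsharp} they make each selected literal interchangeable with $N$ others, so that a bound on the average literal applies to a given one. That bound holds for every fixed $G$ covered by Lemma \ref{small}, which is why Parseval's identity suffices and no hypercontractive inequality is needed.

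Our lower bound is asymptotically tight in $K$ at $x=0$ and $x=\frac12$, which is what Theorem \ref{gap} requires. It does not replace the variational bound that \cite{DMMZ} evaluates numerically at other values of $x$. We also leave open the convergence of $\alpha_N(K,x)$ for $0<x<1$, which is conjectured there.

\begin{thebibliography}{99}

\bibitem{DMMZ} H. Daud\'e, M. M\'ezard, T. Mora and R. Zecchina, Pairs of SAT-assignments in random Boolean formul\ae, \emph{Theoret. Comput. Sci.} 393 (2008), 260--279; arXiv:cond-mat/0506053.

\bibitem{MMZ} M. M\'ezard, T. Mora and R. Zecchina, Clustering of solutions in the random satisfiability problem, \emph{Phys. Rev. Lett.} 94 (2005), 197205.

\bibitem{Friedgut} E. Friedgut, Sharp thresholds of graph properties, and the $k$-SAT problem, with an appendix by J. Bourgain, \emph{J. Amer. Math. Soc.} 12 (1999), 1017--1054.

\bibitem{AP} D. Achlioptas and Y. Peres, The threshold for random $k$-SAT is $2^k\log2-O(k)$, \emph{J. Amer. Math. Soc.} 17 (2004), 947--973.

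\bibitem{ART} D. Achlioptas and F. Ricci-Tersenghi, On the solution-space geometry of random constraint satisfaction problems, \emph{Proc. STOC 2006}; arXiv:cs/0611052.

\bibitem{WE} C. Wei and S. Ermon, General bounds on satisfiability thresholds for random CSPs via Fourier analysis, \emph{Proc. AAAI 2017}; arXiv:1701.06258.

\bibitem{Carenini1} G. Carenini, The scaling window of random $k$-SAT, ECCC Report TR26-145 (2026).

\bibitem{Carenini2} G. Carenini, ECCC Report TR26-229 (2026).

\bibitem{OpenAI} OpenAI, A limiting satisfiability threshold for every fixed clause size, preprint (2026), github.com/openai/math.

\bibitem{Gamarnik} D. Gamarnik, The satisfiability conjecture for random $k$-SAT formulas. Human-friendly exposition of the recent OpenAI resolution, arXiv:2611.10139.

\bibitem{Zakharov} P. Zakharov, Threshold existence for random NAE-$k$-SAT and random hypergraph $2$-colourability, arXiv:2611.01338.

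\bibitem{ABGM} D. Ahlberg, E. Broman, S. Griffiths and R. Morris, Noise sensitivity in continuum percolation, \emph{Israel J. Math.} 201 (2014), 847--899.

\bibitem{Ahlberg} D. Ahlberg, Partially observed Boolean sequences and noise sensitivity, arXiv:1308.2656.

\bibitem{KL} M. Karo\'nski and T. \L uczak, The phase transition in a random hypergraph, \emph{J. Comput. Appl. Math.} 142 (2002), 125--135.

\bibitem{BGT} M. Bayati, D. Gamarnik and P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, \emph{Ann. Probab.} 41 (2013), 4080--4115.

\end{thebibliography}

\end{document}
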